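# MONOTONE POLYMATROID TESTS FOR CONNECTED PERFECTLY MATCHABLE SUBGRAPHS OF A BIPARTITE GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharifov characterized the bipartite graphs with a perfect matching by membership in an extended polymatroid. After a translation, each edge contributes a fixed nonnegative integer submodular function to his criterion. We consider all criteria of this form, with arbitrary submodular functions on an arbitrary ground set. With \(2n\) elements and values \(O(n^2)\), they decide whether a subgraph of \(K_{n,n}\) has a perfectly matchable subgraph on at least \(2k\) nodes. We show that if this subgraph must be connected and \(k=\lfloor n^{67/68}\rfloor\), then the ground set or the values must have size \(2^{\Omega(n^{1/68})}\). The same bound holds for monotone projections to the intersection of two arbitrary matroids. The bound fails if nonnegativity is dropped or if the values are not counted.

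**Keywords.** Bipartite graph, extended polymatroid, perfectly matchable subgraph, matroid intersection, lower bound.

**Mathematics Subject Classification.** 05C70, 68Q17, 90C27.

## 1. INTRODUCTION

Sharifov studied perfectly matchable subgraphs by means of submodular functions [19]. He proved that a bipartite graph has a perfect matching exactly when a vector computed from its degrees is a base of the extended polymatroid of its cut function. Here we ask how far this kind of characterization reaches when any submodular functions and any auxiliary elements are allowed.

We first fix some notation. Let \(E\) be the edge set of \(K_{n,n}\), with sides \(U\) and \(V\). We identify a graph with its edge set \(X\subseteq E\). A *perfectly matchable subgraph* is an induced subgraph with a perfect matching. We write \(\chi_S\) for the incidence vector of \(S\), and \([\,\cdot\,]\) for the indicator of a condition.

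A *monotone polymatroid test*, or simply a *test*, consists of integer valued submodular functions \(f_0\) and \(f_e\ge 0\) (\(e\in E\)) on the subsets of a finite set \(W\). It *accepts* \(X\) if

\[
f_X(S):=f_0(S)+\sum_{e\in X}f_e(S)\ge 0\qquad\text{for all } S\subseteq W, \tag{1}
\]

that is, if the origin lies in the extended polymatroid of \(f_X\). Its *size* is the larger of \(|W|\) and \(\max_{X,S}|f_X(S)|\). The functions need not have short descriptions.

Sharifov's criterion is a test of size \(O(n^2)\). Adding a constant to \(f_0\) turns it into a test for a perfectly matchable subgraph on at least \(2k\) nodes. We prove that, for \(k=\lfloor n^{67/68}\rfloor\), every test for a *connected* perfectly matchable subgraph on at least \(2k\) nodes has size \(2^{\Omega(n^{1/68})}\). This property is decidable in polynomial time, since it holds exactly when some component has a matching of \(k\) edges [8]. The bound already applies to deciding whether one of several given disjoint node sets induces a graph with a perfect matching.

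As far as we know, no superpolynomial lower bound for tests was known for any property. The closest work concerns the submodular goal value of Deshpande, Hellerstein and Kletenik [5], studied further in [1]. Its one-sided version corresponds to tests with \(W=E\) and \(f_e\) a multiple of \([e\in S]\). Exponential bounds are known there, but they hold even for read-once DNF formulas, which have tests of linear size given by cuts in a network.

Bipartite matching needs monotone formulas of exponential size [16] and monotone circuits of size \(2^{n^{\Omega(1)}}\) [3]. These results do not apply to tests, since bipartite matching has a small test. Grochow [10] bounded monotone projections of polynomials by means of extended formulations. That approach does not transfer either, because matroid polytopes may have exponential extension complexity [18]; see [15] for explicit, nearly exponential examples. Moreover, our hard instances are decided by a small monotone linear program in the sense of Oliveira and Pudlák [14].

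In Section 2 we give examples of tests and reduce the problem to a multiplicative gap. In Section 3 we show how to combine random sets, each cheap for a different part of a graph, into one vector that is cheap for the whole graph. Section 4 supplies the probability estimate needed for this, and Section 5 proves the lower bound.

## 2. POLYMATROID TESTS

Let \(d_w\) be the degree of a node \(w\) in \(X\), and let \(\delta(S)\) be the set of edges of \(X\) with exactly one end in \(S\). The signature of [19] is the vector with \(\sigma_u=1-d_u\) on \(U\) and \(\sigma_v=d_v-1\) on \(V\). Theorem 2.2 of [19] states that \(X\) has a perfect matching if and only if \(\sigma(S)\le|\delta(S)|\) for all \(S\subseteq U\cup V\). Now

\[
|\delta(S)|-\sigma(S)=|S\cap V|-|S\cap U|+\sum_{uv\in X}2\,[u\in S,\ v\notin S],
\]

where \(u\in U\) and \(v\in V\). This has the form (1). By König's theorem, the minimum of the right-hand side is the matching number minus \(n\). Hence adding \(n-k\) gives a test for a perfectly matchable subgraph on at least \(2k\) nodes.

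Tests also cover matroid intersection. A *monotone projection to matroid intersection* consists of two matroids on a set \(Z\), an integer \(0\le p\le|Z|\), and a labeling of some elements of \(Z\) by edges. Let \(Z_X\) consist of the unlabeled elements and those with a label in \(X\). The projection accepts \(X\) if \(Z_X\) contains a common independent set of size \(p\).

**Proposition 2.1.** *Such a projection yields a test of size at most \(3|Z|\) that accepts the same graphs.*

*Proof.* Let \(r_1,r_2\) be the rank functions and let \(W\) consist of two copies of \(Z\). For \(S_1,S_2\subseteq Z\) put

\[
f_X(S_1,S_2)=r_1(S_1)+r_2(Z\setminus S_2)-p+\sum_{a\in Z_X}[a\in S_2,\ a\notin S_1].
\]

This has the form (1). A common independent set in \(Z_X\) has at most \(f_X(S_1,S_2)+p\) elements. By the matroid intersection theorem [6], a largest one has \(r_1(S)+r_2(Z_X\setminus S)\) elements for some \(S\subseteq Z_X\). So equality is attained at \(S_1=S\), \(S_2=S\cup(Z\setminus Z_X)\). □

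The next examples show that tests are powerful and that the restrictions in their definition are needed. Part (b) is a variant of the usual construction of sparse paving matroids.

**Proposition 2.2.**

*(a) Every property preserved by adding edges has a test with \(W=E\).*

*(b) For any family \(\mathcal A\) of \(j\)-subsets of \(E\), the property "\(|X|>j\) or \(X\in\mathcal A\)" has a test of size \(O(|E|)\).*

*(c) If the condition \(f_e\ge0\) is dropped, every property has a test of size \(O(|E|)\).*

*Proof.* (a) Call \(S\) blocking if \(E\setminus S\) lacks the property. Put \(f_0(S)=-2^{|S|}\) for blocking sets and \(f_0(S)=0\) otherwise. Supersets of blocking sets are blocking, and \(2^{|S\cup S'|}\ge 2^{|S|}+2^{|S'|}\) for incomparable \(S,S'\). Hence \(f_0\) is submodular. With \(f_e(S)=2^{|E|}[e\in S]\), the test accepts \(X\) exactly when \(X\) meets all blocking sets, that is, when \(X\) has the property.

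(b) Put \(j'=|E|-j\), \(f_e(S)=2[e\in S]\) and

\[
f_0(S)=-2\max\{0,|S|-j'\}-[\,|S|=j',\ E\setminus S\notin\mathcal A\,].
\]

The last term can work against the inequality \(f_0(S+a)+f_0(S+b)\ge f_0(S)+f_0(S+a+b)\) only if \(|S|=j'-1\). There the first term leaves a slack of 2, so \(f_0\) is submodular. If \(|X|<j\), then \(f_X(E)<0\). If \(|X|\ge j\), then \(|X\cap S|\ge|S|-j'\), so \(f_X(S)<0\) exactly when \(|S|=j'\) and \(X=E\setminus S\notin\mathcal A\).

(c) Encode \(X\) by the \(|E|\)-subset \((X\times\{1\})\cup((E\setminus X)\times\{0\})\) of \(E\times\{0,1\}\), and apply (b). □

By counting, most properties in (b) with \(j=\lfloor|E|/2\rfloor\) need Boolean circuits of exponential size. So small tests cannot in general be simulated by small circuits.

Now fix \(T\) node-disjoint copies of \(K_{k,k}\) in \(K_{n,n}\), called *blocks*, and consider only graphs whose edges lie in the blocks. We say that a test *detects a matchable block* if

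- it rejects every such graph in which no block has a perfect matching, and
- it accepts every such graph in which some block is connected and has a perfect matching.

**Lemma 2.3.** *Suppose that a test of size \(L\le 2^{T/14}\) detects a matchable block. Then there are nonnegative real submodular functions \(g_0\) and \(g_e\), indexed by the edges of \(K_{k,k}\), on the subsets of \(W\), such that \(g_X=g_0+\sum_{e\in X}g_e\) satisfies \(g_X\le L+1\) and*

\[
\min g_X\ge1\quad\text{if \(X\) is connected and has a perfect matching},
\]
\[
\min g_X\le 1/20\quad\text{if \(X\) has no perfect matching}.
\]

*Proof.* Let \(\Delta(X)=-\min f_X\) and \(X_0=\emptyset\). For \(j=1,\dots,T\), put \(X_j=X_{j-1}\cup Y_j\), where \(Y_j\) minimizes \(\Delta(X_{j-1}\cup Y)\) over the edge sets \(Y\) of block \(j\) without a perfect matching.

All \(X_j\) are rejected, so \(1\le\Delta(X_j)\le L\). Hence for some \(j\), writing \(\Delta=\Delta(X_{j-1})\), we have

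\[
\Delta(X_j)\ge L^{-1/T}\Delta\ge 2^{-1/14}\Delta\ge\tfrac{19}{20}\Delta .
\]

Put \(g_0=1+f_{X_{j-1}}/\Delta\ge 0\), and \(g_e=f_e/\Delta\) for the edges of block \(j\). Then \(g_X=1+f_{X_{j-1}\cup X}/\Delta\), and the assertions follow from the choice of \(Y_j\). □

## 3. A COMMON POTENTIAL FOR SEVERAL RANDOM SETS

From now on, \(\ell\) is an integer larger than a suitable absolute constant, and \(\lambda=\ell^{-5}\).

In this section \(W\) is any set with at most \(2^\ell\) elements. Let \(\mathcal F\) be the class of nonnegative submodular functions \(f\) on its subsets with \(f(\emptyset)=f(W)=0\). For \(f\in\mathcal F\) and \(z\in\mathbb R^W\), the Lovász extension is

\[
\hat f(z)=\int_{-\infty}^{\infty}f(\{a:z(a)>\theta\})\,d\theta .
\]

It is convex and positively homogeneous [12], hence subadditive. It is nonnegative, it satisfies \(\hat f(\chi_S)=f(S)\), and it does not change when a constant is added to \(z\). Applying submodularity to the level sets gives

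\[
\hat f(\max(z,z'))+\hat f(\min(z,z'))\le\hat f(z)+\hat f(z'). \tag{2}
\]

The *cells* of sets \(S_1,\dots,S_N\) are the classes of elements that belong to exactly the same sets \(S_i\). The next proof adapts Razborov's argument for submodular complexity measures [17]. His argument uses complements, which may be expensive here. We avoid them by working in layers, in the spirit of Berkowitz's treatment of slice functions [2].

**Lemma 3.1.** *Let \(f\in\mathcal F\), and let \(Z:W\to[0,1]\) be constant on the cells of \(S_1,\dots,S_N\). Then*

\[
\hat f\Big(Z+\sum_{i=1}^N\chi_{S_i}\Big)\le4\sum_{i=1}^Nf(S_i).
\]

*Proof.* Let \(n_j=\sum_{i\le j}\chi_{S_i}\). Let \(\beta_j\) be the random function that takes independent uniform values in \(\{0,1\}\) on the cells of \(S_1,\dots,S_j\). For any \(\beta:W\to\{0,1\}\),

\[
\hat f(n_j+\beta)=\sum_{i\in\mathbb Z}f\big(\{n_j>i\}\cup\{n_j=i,\ \beta=1\}\big).
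\]

The \(i\)-th term depends on \(\beta\) only through its values on the layer \(\{n_j=i\}\). Within this layer, membership in \(S_1,\dots,S_{j-1}\) determines membership in \(S_j\). So \(\beta_j\) and \(\beta_{j-1}\) have the same distribution on each layer, and

\[
\mathbb E\hat f(n_j+\beta_j)=\mathbb E\hat f(n_j+\beta_{j-1})\le\mathbb E\hat f(n_{j-1}+\beta_{j-1})+f(S_j).
\]

Since \(\beta_0\) is constant, it follows that \(\mathbb E\hat f(n_N+\beta_N)\le\sum_if(S_i)\).

By convexity, it suffices to treat \(Z=\chi_B\) for a union \(B\) of cells. Let \(\beta=\beta_N\), and let \(\beta'\) equal \(\beta\) on \(B\) and \(1-\beta\) elsewhere. Then

\[
\chi_B=\max\big(\min(\beta,\beta'),\ \min(1-\beta,1-\beta')\big).
\]

Each of the four functions on the right is distributed as \(\beta_N\). Add \(n_N\) to all of them, apply (2) three times, and take expectations. □

For a distribution \(\mu\) of a random set \(S\subseteq W\), define

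\[
p_\mu(a)=\Pr(a\in S),\qquad P_\mu(a,b)=\Pr(a\in S,\ b\notin S),\qquad \rho_\mu(a,b)=P_\mu(a,b)+P_\mu(b,a).
\]

The function \(\rho_\mu\) satisfies the triangle inequality. Convexity gives \(\hat f(p_\mu)\le\mathbb E_\mu f\). We now show that a Lipschitz perturbation of \(p_\mu\) costs only a constant factor. We use nested random partitions, as is customary for transportation distances [4].

**Lemma 3.2.** *Suppose that \(\rho_\mu(a,b)\ge2^{-\ell-2}\) for all \(a\ne b\). Let \(\psi\in\mathbb R^W\) satisfy \(|\psi(a)-\psi(b)|\le\rho_\mu(a,b)/(16\ell^2)\) for all \(a,b\). Then \(\hat f(p_\mu+\psi)\le4\,\mathbb E_\mu f\) for all \(f\in\mathcal F\).*

*Proof.* Draw \(S_1,S_2,\dots\) independently from \(\mu\). For \(0\le j<2\ell\), let \(\mathcal C_j\) be the partition into the cells of the first \(2^j\) sets. Call the sample successful if, for every \(j\), all cells of \(\mathcal C_j\) have \(\rho_\mu\)-diameter at most \(2\ell/2^j\). Two elements at a larger distance share a cell with probability at most \(e^{-2\ell}\). So the probability \(\pi\) of success is at least \(1-2\ell\,4^\ell e^{-2\ell}\ge1/2\).

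Let \(\psi_j(a)\) be the minimum of \(\psi\) on the cell of \(a\) in \(\mathcal C_j\), and let \(\psi_{-1}=\min\psi\). For a successful sample the cells of \(\mathcal C_{2\ell-1}\) are singletons, so \(\psi_{2\ell-1}=\psi\). Moreover,

\[
0\le\psi_j-\psi_{j-1}\le 2^{-j}/(4\ell).
\]

Put \(Z_j=(2\ell/\pi)\,2^j(\psi_j-\psi_{j-1})\) for a successful sample, and \(Z_j=0\) otherwise. Then \(Z_j\) has values in \([0,1]\) and is constant on the cells of \(\mathcal C_j\). By Lemma 3.1,

\[
\hat f\Big(2^{-j}Z_j+2^{-j}\sum_{i\le2^j}\chi_{S_i}\Big)\le4\cdot2^{-j}\sum_{i\le2^j}f(S_i).
\]

Average over the sample and over the \(2\ell\) values of \(j\). The argument of \(\hat f\) has mean \(p_\mu+\psi-\min\psi\), so convexity completes the proof. □

We call distributions \(\mu_1,\dots,\mu_r\) *compatible* if there are numbers \(P(a,b)\ge0\) such that, for all \(a\ne b\),

\[
|P_{\mu_i}(a,b)-P(a,b)|\le\lambda P(a,b)\quad\text{for all but at most } r/\ell^2 \text{ indices } i, \tag{3}
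\]
\[
P_{\mu_i}(a,b)\ge P(a,b)/3\quad\text{for all } i, \tag{4}
\]
\[
P(a,b)+P(b,a)\ge2^{-\ell}. \tag{5}
\]

The exceptional indices in (3) may depend on the pair. For \(s,t\in W\), an *\(s\)–\(t\) set* is a set that contains \(s\) but not \(t\).

**Theorem 3.3.** *Let \(\mu_1,\dots,\mu_r\) be compatible distributions of \(s\)–\(t\) sets. Then there is \(q\in\mathbb R^W\) with \(q(s)-q(t)\ge1/2\) such that*

\[
\hat f(q)\le\frac8r\sum_{i\in I}\mathbb E_{\mu_i}f
\]

*for all \(f\in\mathcal F\) and all \(I\subseteq\{1,\dots,r\}\) with \(|I|\ge7r/8\).*

*Proof.* Write \(p_i=p_{\mu_i}\) and \(\rho_i=\rho_{\mu_i}\). Put \(P(a,a)=0\) and

\[
\rho(a,b)=P(a,b)+P(b,a),\qquad w(a,b)=P(a,b)-P(b,a).
\]

Call \(i\) *regular* for \(\{a,b\}\) if the inequality in (3) holds for both orders of the pair. In that case

\[
|\rho_i(a,b)-\rho(a,b)|\le\lambda\rho(a,b),\qquad |p_i(a)-p_i(b)-w(a,b)|\le\lambda\rho(a,b). \tag{6}
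\]

*Step 1: construction of \(q\).* Any three pairs have a common regular index. Hence, for all \(a,b,c\),

\[
\rho(a,c)\le\tfrac{1+\lambda}{1-\lambda}\big(\rho(a,b)+\rho(b,c)\big),
\]
\[
|w(a,b)+w(b,c)-w(a,c)|\le\lambda\big(\rho(a,b)+\rho(b,c)+\rho(a,c)\big).
\]

Consider a walk \(a_0,\dots,a_N\) with \(N\le2^j\) and \(j\le\ell\), and let \(\Gamma=\sum_i\rho(a_{i-1},a_i)\). Splitting the walk into halves and using induction on \(j\), we obtain

\[
\rho(a_0,a_N)\le\big(\tfrac{1+\lambda}{1-\lambda}\big)^j\,\Gamma\le2\Gamma,\qquad \Big|\sum_iw(a_{i-1},a_i)-w(a_0,a_N)\Big|\le4\lambda j\,\Gamma .
\]

These bounds apply to all simple paths and cycles, since \(|W|\le 2^\ell\).

By the first bound, the shortest path metric \(D\) defined by the lengths \(\rho\) satisfies \(\rho/2\le D\le\rho\). By the second, the arc weights \(w+4\lambda\ell\rho\) have no negative cycle. So there is a potential \(q\) with \(q(a)-q(b)\le w(a,b)+4\lambda\ell\rho(a,b)\) for all \(a,b\).

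Put \(\psi_i=q-p_i\). Since \(w\) is antisymmetric, (6) gives

\[
|\psi_i(a)-\psi_i(b)|\le10\lambda\ell\,D(a,b)\quad\text{if \(i\) is regular for } \{a,b\}. \tag{7}
\]

*Step 2: from exceptional pairs to exceptional elements.* This step is a finite form of Lipschitz truncation by a maximal function (compare [11]). For \(a\ne b\) we have \(2^{-\ell}\le D(a,b)\le2\). For each \(a\) and each of the \(\ell+2\) scales \(\alpha=2^{-\ell},\dots,1,2\), let \(\nu_{a,\alpha}\) be the probability measure on \(W\) with \(\nu_{a,\alpha}(v)\) proportional to \(e^{-D(a,v)/\alpha}\). Then

\[
\nu_{a,\alpha}\{v:D(a,v)>\ell\alpha\}\le2^\ell e^{-\ell}\le\tfrac14,\qquad \nu_{a,\alpha}\le e^2\nu_{b,\alpha}\le 8\nu_{b,\alpha}\ \text{ if } D(a,b)\le\alpha .
\]

Call \(a\) *good* for \(i\) if, at every scale,

\[
\nu_{a,\alpha}\{v: i\text{ is not regular for }\{a,v\}\}\le1/16 .
\]

The measures do not depend on \(i\). So by Markov's inequality, each \(a\) fails to be good for at most \((\ell+2)\cdot16\cdot2r/\ell^2\le r/8\) indices.

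Let \(a\neq b\) both be good for \(i\), and choose a scale with \(D(a,b)\le\alpha\le2D(a,b)\). Since \(\frac14+\frac1{16}+\frac8{16}<1\), there is \(v\) with \(D(a,v)\le\ell\alpha\) such that \(i\) is regular for both \(\{a,v\}\) and \(\{b,v\}\). By (7) and (4),

\[
|\psi_i(a)-\psi_i(b)|\le10\lambda\ell(2\ell+1)\alpha\le60\lambda\ell^2\rho(a,b)\le180\lambda\ell^2\rho_i(a,b)\le\frac{\rho_i(a,b)}{16\ell^2}.
\]

Define

\[
\psi_i'(a)=\min\{\psi_i(v)+\rho_i(a,v)/(16\ell^2): v\text{ is good for }i\},
\]

with \(\psi_i'=0\) if no element is good for \(i\). This function agrees with \(\psi_i\) on the good elements and satisfies the same Lipschitz bound on all of \(W\). Put \(q_i=p_i+\psi_i'\). By (4), (5) and Lemma 3.2,

\[
\hat f(q_i)\le4\,\mathbb E_{\mu_i}f. \tag{8}
\]

For each \(a\), we have \(q_i(a)=q(a)\) for all but at most \(r/8\) indices. Some index works for both \(s\) and \(t\), so \(q(s)-q(t)\ge1-1/(16\ell^2)\ge1/2\).

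*Step 3: a majority vote.* Fix \(\theta\), and let \(S=\{q>\theta\}\) and \(S_i=\{q_i>\theta\}\). The function \(\sum_{i\in I}\chi_{S_i}\) is at least \(3r/4\) on \(S\) and at most \(r/8\) outside \(S\). Therefore

\[
\frac r2f(S)\le\hat f\Big(\sum_{i\in I}\chi_{S_i}\Big)\le\sum_{i\in I}f(S_i).
\]

Integrating over \(\theta\) and using (8) proves the theorem. □

## 4. RANDOM LABELINGS

Let \(h=\ell^{22}\), and call the elements of \(\Omega=\{-1,1\}\times\{1,\dots,h\}\) *labels*. A vector \(c\in\{-1,1\}^h\) gives the label \((\varepsilon,a)\) the *color* \(\varepsilon c_a\). For a labeling \(\xi\in\Omega^J\) of a finite set \(J\), let \(z(\xi,c)\in\{-1,1\}^J\) be its vector of colors. All densities and norms in this section refer to uniform probability measures.

We use two forms of the hypercontractive inequality [13, Ch. 9]. Let \(\phi\) be a real function on a cube \(\{-1,1\}^N\), with Fourier coefficients \(\phi_I\). Then, for \(0\le\vartheta\le1\) and \(p\ge2\),

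\[
\sum_I\vartheta^{|I|}\phi_I^2\le\|\phi\|_{1+\vartheta}^2,\qquad \|\phi\|_p\le(p-1)^{(\deg\phi)/2}\|\phi\|_2 . \tag{9}
\]

The next estimate follows the Fourier method used for the hidden matching problem [7].

**Lemma 4.1.** *Let \(\xi\in\Omega^J\) have a density \(g\le2^{4\ell}\), and suppose that its marginal density on each \(I\subseteq J\) is at most \(4\ell^4\,2^{|I|}\). Let \(c\) be uniform and independent of \(\xi\). If \(\phi:\{-1,1\}^h\times\{-1,1\}^J\to[0,1]\) has uniform mean \(\bar\phi\), then*

\[
|\mathbb E\,\phi(c,z(\xi,c))-\bar\phi|\le\lambda\bar\phi+2^{-3\ell}.
\]

*Proof.* Write a labeling as \((\varepsilon,\pi)\), with \(\varepsilon\in\{-1,1\}^J\) and \(\pi\in\{1,\dots,h\}^J\). Expectations in this proof are uniform. We write \(\varepsilon^I=\prod_{u\in I}\varepsilon_u\), and likewise for \(z\) and \(c\). Put

\[
a_I(\pi)=\mathbb E_\varepsilon[g(\varepsilon,\pi)\varepsilon^I],\qquad b_I=\mathbb E[a_I\mid\pi_I],\qquad B_j=\sum_{|I|=j}\mathbb E\,b_I^2 .
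\]

By Jensen's inequality and Parseval's identity, \(\sum_jB_j\le\mathbb Eg^2\le2^{4\ell}\).

For small \(j\) we need a better bound. Let \(\vartheta=1/(4\ell)\), so that \(g^\vartheta\le2\). For fixed \(\pi\), (9) gives

\[
\sum_I\vartheta^{|I|}a_I^2\le4a_\emptyset^{2/(1+\vartheta)}.
\]

By the Cauchy–Schwarz inequality and the bound on the marginals,

\[
b_I^2\le\mathbb E[a_\emptyset\mid\pi_I]\;\mathbb E[a_I^2/a_\emptyset\mid\pi_I]\le4\ell^4\,2^{|I|}\;\mathbb E[a_I^2/a_\emptyset\mid\pi_I],
\]

where \(0/0=0\). Since \(\mathbb E a_\emptyset=1\), we have \(\mathbb E a_\emptyset^{(1-\vartheta)/(1+\vartheta)}\le1\). It follows that

\[
B_j\le16\ell^4(8\ell)^j. \tag{10}
\]

Let \(O(\pi_I)\) be the set of values that occur an odd number of times in \(\pi_I\). The density of the pair \((c,z(\xi,c))\) is

\[
H(c,z)=\mathbb E\Big[g\prod_{u\in J}(1+z_u\varepsilon_uc_{\pi_u})\Big]=\sum_{I,A}z^Ic^A\;\mathbb E\big[b_I\,[O(\pi_I)=A]\big].
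\]

Let \(H_j\) be the part with \(|I|=j\). These parts are orthogonal, \(H_0=1\), and \(H_j\) has degree at most \(2j\). By the Cauchy–Schwarz inequality,

\[
\|H_j\|_2^2\le\eta_jB_j,\qquad\text{where }\eta_j=\max_A\Pr(O(\pi_I)=A)\text{ for }|I|=j .
\]

Clearly \(\eta_1=1/h\). If \(\bar c\) is the average of the entries of \(c\), then \(\Pr(O(\pi_I)=A)=\mathbb E[c^A\bar c^{\,j}]\). Hence \(\eta_j\le\mathbb E|\bar c|^j\). This moment is nonincreasing in \(j\), and by (9) it is at most \((j/h)^{j/2}\) for \(j\ge2\).

Write \(H=1+H'+H''\), where \(H'=\sum_{1\le j\le\ell}H_j\). Then

\[
\|H''\|_2^2\le(\ell/h)^{\ell/2}\,2^{4\ell}\le2^{-8\ell}.
\]

By (9) and (10), \(\|H_j\|_{4\ell}\le4\ell^2(12\ell^{3/2})^j\eta_j^{1/2}\). Therefore

\[
\|H'\|_{4\ell}\le48\,\ell^{-15/2}+4\ell^2\sum_{j\ge2}(12\,\ell^{-15/4})^j=O(\ell^{-11/2})\le\lambda/2 .
\]

Thus the points with \(|H'|>\lambda\) contribute at most \(\lambda^{1-4\ell}\|H'\|_{4\ell}^{4\ell}\le2^{-4\ell}\) to \(\mathbb E|H'|\). We conclude that \(|\mathbb E[\phi(H-1)]|\le\lambda\bar\phi+2\cdot2^{-4\ell}\). □

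Now let \(m=8\ell h^3\), let \(\omega=(1,h)\), and let \(\Omega'=\Omega\setminus\{\omega\}\). For \(x\in(\Omega')^m\) and \(R\subseteq\{1,\dots,m\}\), let \(x^R\) be obtained from \(x\) by giving the label \(\omega\) to all positions in \(R\).

A *random* \(R\) will always contain each position independently with probability \(1/(2h)\). If \(x\) is uniform and \(R\) is random, then \(x^R\) is uniform in \(\Omega^m\).

The next lemma shows that the probability of a fixed event about the colors hardly depends on \(R\). Its proof uses the density restoring restriction of [9].

**Lemma 4.2.** *Let \(\mathcal E\) be a set of pairs \((c,z)\). Let \(\Phi(\xi)\) be the probability that \((c,z(\xi,c))\in\mathcal E\) when \(c\) is uniform subject to \(c_h=1\). For all but a fraction \(2^{-3\ell}\) of the labelings \(x\in(\Omega')^m\), there is \(Q\ge0\) such that*

\[
\Pr_R\big(|\Phi(x^R)-Q|>\lambda Q+2^{-2\ell}\big)\le\ell^{-4}. \tag{11}
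\]

*Proof.* Suppose that the set \(\mathcal X\) of labelings with no such \(Q\) has measure greater than \(2^{-3\ell}\). Choose a set \(K\) of positions and a labeling \(\alpha\) of \(K\) that maximize

\[
2^{-|K|}\Pr(x\in\mathcal X\mid x_K=\alpha).
\]

Let \(J\) be the complement of \(K\). Comparison with \(K=\emptyset\) shows that \(|K|\le3\ell\) and that the conditional probability is at least \(2^{-3\ell}\).

Let \(x\) be uniform in \(\mathcal X\) subject to \(x_K=\alpha\). Then \(x_J\) has density at most \(2^{3\ell}\). By maximality, its marginal density on each \(I\subseteq J\) is at most \(2^{|I|}\). Both bounds also hold for \((x^R)_J\), because the relabeling acts independently on the positions and maps the uniform distribution to the uniform distribution.

Let \(Q\) be the mean of \(\Phi(\xi)\) over all \(\xi\in\Omega^m\) with \(\xi_K=\alpha\). Inequality (11) fails for this \(Q\) and every \(x\in\mathcal X\). Also, \(R\) meets \(K\) with probability at most \(3\ell/(2h)\le\ell^{-4}/2\). Condition on \(R\cap K=\emptyset\), which does not affect \(R\cap J\). Then one of the two events

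\[
\pm(\Phi(x^R)-Q)>\lambda Q+2^{-2\ell}
\]

has probability at least \(\ell^{-4}/4\). Condition on that event too.

The resulting distribution of \((x^R)_J\) satisfies the hypotheses of Lemma 4.1. Apply that lemma to

\[
\phi(c,z)=[\,c_h=1\text{ and }(c,(z(\alpha,c),z))\in\mathcal E\,],
\]

whose uniform mean is \(Q/2\). We get \(|\mathbb E\Phi(x^R)-Q|\le\lambda Q+2^{1-3\ell}\), which contradicts the last conditioning. □

## 5. CONNECTED PERFECTLY MATCHABLE SUBGRAPHS

**Theorem 5.1.** *Let \(\ell\) be a sufficiently large integer and let \(k\ge9\ell^{67}\). Every monotone polymatroid test that detects a matchable block among \(7\ell\) copies of \(K_{k,k}\) has size greater than \(2^{\ell/2}\).*

*Proof.* Suppose that a test of size \(L\le2^{\ell/2}\) exists, and take the functions \(g_0,g_e\) of Lemma 2.3. We will construct a connected graph \(X\) with a perfect matching and a vector \(q\) that contradicts \(\min g_X\ge1\).

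*Normalization.* Let \(W^+=W\cup\{s,t\}\), with two new elements, so that \(|W^+|\le2^\ell\). Consider the arc \((t,s)\) and the arcs \((a,s)\), \((t,a)\) for \(a\in W\). Let \(\kappa(S)\) be the number of these arcs that leave \(S\). Replace each function \(g\) among \(g_0,g_e\) by

\[
S\mapsto g(S\cap W)-[s\notin S]\,g(\emptyset)-[t\in S]\,g(W)+\big(g(\emptyset)+g(W)\big)\kappa(S).
\]

The new function is submodular, vanishes at \(\emptyset\) and \(W^+\), and equals \(g(S\cap W)\) on \(s\)–\(t\) sets. On every other set \(\kappa(S)\ge1\), so it is nonnegative. Hence the new functions belong to the class \(\mathcal F\) for \(W^+\), and the bounds of Lemma 2.3 hold over the \(s\)–\(t\) sets.

*The graphs.* Call \(m\) nodes on the first side of \(K_{k,k}\) *terminals*, and number them \(1,\dots,m\). Call the other nodes of that side *free*. On the second side, reserve disjoint sets \(V_a\), \(a\in\Omega'\), each with

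\[
b=4\ell h^2+3\ell h
\]

nodes. Since \(m<(2h-1)b\le9\ell h^3\le k\), there is room for these sets, and there is at least one free node.

For \(x\in(\Omega')^m\), let the graph \(X(x)\) join each terminal \(u\) to all of \(V_{x_u}\), and each free node to the whole second side. This graph is connected. It has a perfect matching provided that

\[
\text{every label occurs at most } b \text{ times in } x. \tag{12}
\]

For a pair \((c,z)\) with \(c_h=1\), let \(A\) be the set of terminals with \(z_u=1\). Let \(B\) be the union of the sets \(V_a\) whose label has color 1. Exactly \(h\) labels have color 1, and \(\omega\) is one of them, so \(|B|=(h-1)b\).

Let \(Y(c,z)\) consist of all edges except those that join \(A\) to a node outside \(B\). If \(|A|>|B|\), this graph has no perfect matching, and we fix an \(s\)–\(t\) set \(S(c,z)\) with

\[
g_{Y(c,z)}(S(c,z))\le1/20 .
\]

Otherwise we put \(S(c,z)=\{s\}\).

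Suppose that \(x\) and \(R\) satisfy the condition

\[
\text{every label occurs at least } 4\ell h^2-\ell h \text{ times in } x^R. \tag{13}
\]

For \(z=z(x^R,c)\) we then have \(|A|\ge4\ell h^3-\ell h^2>(h-1)b\). Moreover, \(Y(c,z)\) contains all edges of \(X(x)\), except possibly those at terminals in \(R\).

Write \(g_{X(x)}=F_0+F_1+\dots+F_m\), where \(F_u\) is the sum of the \(g_e\) over the edges of \(X(x)\) at terminal \(u\), and \(F_0\) contains the remaining terms. Let \(\zeta=2^{1-\ell}\), and define a distribution \(\mu_R\) as follows:

- with probability \(1-\zeta\), take \(S(c,z(x^R,c))\) for a uniform \(c\) with \(c_h=1\);
- with probability \(\zeta\), take a uniform \(s\)–\(t\) set.

All \(g_e\) are nonnegative, so (13) implies

\[
\mathbb E_{\mu_R}\Big(F_0+\sum_{u\notin R}F_u\Big)\le\frac1{20}+\zeta(L+1)<\frac1{16}, \tag{14}
\]

where \(u\) runs over terminals.

*The random choice.* Choose \(x\) uniformly. For each ordered pair \(a\ne a'\) in \(W^+\), apply Lemma 4.2 to the event "\(a\in S(c,z)\) and \(a'\notin S(c,z)\)". These events do not depend on \(x\), and there are at most \(2^{2\ell}\) of them. So with probability at least \(1-2^{-\ell}\), a number \(Q(a,a')\) as in (11) exists for every pair. Consider such an \(x\).

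Let \(N(a,a')\) be the probability that a uniform \(s\)–\(t\) set contains \(a\) but not \(a'\). If \(N(a,a')=0\), then \(P_{\mu_R}(a,a')=0\) for all \(R\), and we put \(P(a,a')=0\). Otherwise \(N(a,a')\ge1/4\), and we put

\[
P(a,a')=(1-\zeta)Q(a,a')+\zeta N(a,a').
\]

These numbers satisfy (5), because \(N(a,a')+N(a',a)\ge1/2\).

Call \(R\) *typical* for the pair if \(|P_{\mu_R}(a,a')-P(a,a')|\le\lambda P(a,a')\). Since \(2^{-2\ell}\le\lambda\zeta/4\), inequality (11) shows that a random \(R\) is typical for a given pair with probability at least \(1-\ell^{-4}\).

Let \(r=\ell^3\), and draw independent random sets \(R_{ij}\) for \(1\le i\le r\) and \(1\le j\le\ell\). Put

\[
\mu_i=\frac1\ell\sum_j\mu_{R_{ij}},\qquad R_i=\bigcup_jR_{ij}.
\]

Each of the following statements holds with probability \(1-o(1)\), as \(\ell\to\infty\), over the choice of \(x\) and the \(R_{ij}\).

1. *The distributions \(\mu_1,\dots,\mu_r\) are compatible.* Fix a pair. The probability that at least \(\ell=r/\ell^2\) indices \(i\) have an atypical \(R_{ij}\) is at most \(\binom r\ell\ell^{-3\ell}\le1/\ell!\). The probability that some \(i\) has at least \(\ell/2\) atypical sets is at most \(r2^\ell\ell^{-2\ell}\). Both bounds are \(o(2^{-2\ell})\), so we may sum them over all pairs. If neither event occurs, then (3) holds, and (4) holds because \((1-\lambda)/2\ge1/3\).

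2. *Every terminal lies in at most \(r/8\) of the sets \(R_i\).* For one terminal, this fails with probability at most \(2^r(\ell/(2h))^{r/8}=o(1/m)\).

3. *Condition (12) holds, and (13) holds for every \(R_{ij}\).* The counts in these conditions are binomial. Their means are \(m/(2h-1)\le4\ell h^2+2\ell h+2\ell\) and \(4\ell h^2\), respectively. A violation requires a deviation of at least \(\ell h/2\), which has probability at most \(e^{-\ell/60}\) by Chernoff's bound. The number of counts is polynomial in \(\ell\).

Fix an outcome with all three properties, and let \(X=X(x)\).

*The contradiction.* Let \(q\) be given by Theorem 3.3. By (12) and Lemma 2.3, \(g_X\ge1\) on all \(s\)–\(t\) sets. Hence

\[
\hat g_X(q)\ge q(s)-q(t)\ge1/2 .
\]

On the other hand, apply Theorem 3.3 to \(F_0\) with all indices, and to each \(F_u\) with \(I=\{i:u\notin R_i\}\). Summing these inequalities gives

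\[
\hat g_X(q)\le\frac8r\sum_{i=1}^r\mathbb E_{\mu_i}\Big(F_0+\sum_{u\notin R_i}F_u\Big)<\frac12,
\]

by (14) and \(R_{ij}\subseteq R_i\). This contradiction proves the theorem. □

**Corollary 5.2.** *Let \(k=\lfloor n^{67/68}\rfloor\). Consider the property that a subgraph of \(K_{n,n}\) has a connected perfectly matchable subgraph on at least \(2k\) nodes. Every monotone polymatroid test for this property has size \(2^{\Omega(n^{1/68})}\). Every monotone projection of it to the intersection of two matroids uses \(2^{\Omega(n^{1/68})}\) elements.*

*Proof.* Put \(\ell=\lfloor n^{1/68}/7\rfloor\). For large \(n\) we have \(k\ge9\ell^{67}\) and \(7\ell k\le n\), so there is room for \(7\ell\) blocks. If all edges lie in the blocks, a connected subgraph on at least \(2k\) nodes must span one block. Hence a test for the property detects a matchable block. Apply Theorem 5.1 and Proposition 2.1. □

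Theorem 5.1 also applies to the property that at least one block has a perfect matching. Each block separately has Sharifov's test, so polynomial size tests are not closed under disjunctions of polynomially many properties. Yet this disjunction holds exactly when the following small linear system, with a variable \(z_e\) for each edge of a block, is feasible:

\[
0\le z\le\chi_X,\qquad\sum_jy_j=1,\qquad\sum_{e\ni v}z_e=y_j\quad\text{for every node } v \text{ of block } j .
\]

In conclusion, note that the exponent \(1/68\) has not been optimized. Our argument needs the disjunction to create the gap in Lemma 2.3. It leaves open whether perfect matching in nonbipartite graphs has a test of polynomial size.
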